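\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sharp worst-case GMRES bounds for T.~Chan's preconditioner on non-Hermitian block matrices with Toeplitz blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study GMRES with the block T.~Chan circulant preconditioner that Adriani and Tento propose for non-Hermitian matrices with $n\times n$ Toeplitz blocks. Suppose that the symbol is continuous and piecewise $C^4$, and that its determinant has real zeros, all simple and all satisfying an explicit nondegeneracy condition. We prove that, for the worst right-hand side, GMRES makes almost no progress for $(\frac12-o(1))\log n/\log\log n$ steps. The constant $\frac12$ is sharp when the entries of the inverse are at most $n^{o(1)}$. We verify these assumptions for the test problem of Adriani and Tento on a set of sizes of density one, so the plateau that they observe cannot hold uniformly in the right-hand side. For trigonometric polynomial symbols whose determinant has a nondegenerate zero of maximal order $\nu\ge2$, the worst-case count has order $n^{1-1/\nu}$, provided that the inverses grow at most polynomially.

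\medskip
\noindent\textit{Keywords } Toeplitz blocks, Circulant preconditioning, GMRES, Lower bounds

\section{Introduction}

A $2\pi$-periodic matrix function $F=[f_{i,j}]_{i,j=1}^k$, with Fourier coefficients $F_j$, generates two matrix-sequences
\[
\cA_n=[T_n(f_{i,j})]_{i,j=1}^k,\qquad \cC_n=[C_n(f_{i,j})]_{i,j=1}^k .
\]
Here $T_n(f)$ is the Toeplitz matrix of order $n$ generated by $f$, and $C_n(f)$ is the circulant closest to it in the Frobenius norm, introduced by T.~Chan \cite{Chan}. Matrices like $\cA_n$ come from the discretization of coupled equations with constant coefficients.

Adriani and Tento \cite{AT} consider tridiagonal symbols with bounded real entries, where $f_{i,i+1}$ and $f_{i+1,i}$ have a positive lower bound. They prove that the eigenvalues of $\cA_n$ are distributed as those of $F$, by symmetrizing with geometric means and comparing each block with its T.~Chan circulant. This comparison leads them to use $\cC_n$ as a preconditioner, which they test on
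\begin{equation}\label{eq:test}
F(\theta)=\begin{bmatrix}2-2\cos\theta&(2-2\cos\theta)^2+1\\ 1&\theta^2\end{bmatrix},\qquad \theta\in[-\pi,\pi].
\end{equation}
With the all-ones right-hand side, GMRES takes between four and seven steps for the tested sizes $100\le n\le2000$ \cite[Table 2]{AT}. One would like to turn this observation into a convergence bound independent of $n$. We show that no such bound holds for all right-hand sides, even for \eqref{eq:test}, and we find the true growth. The relevant feature of \eqref{eq:test} is that $\det F$ changes sign.

We consider GMRES in exact arithmetic, without restart and with zero initial guess. Let $\cP_m$ be the set of polynomials $P$ of degree at most $m$ with $P(0)=1$. The worst relative residual after $m$ steps is
\[
\Psi_m(M)=\max_{\norm b=1}\ \min_{P\in\cP_m}\norm{P(M)b},
\]
in the Euclidean norm. In the statements below, $M_n$ is either $\cC_n^{-1}\cA_n$ or $\cA_n\cC_n^{-1}$, and $n$ ranges over the sizes for which $\cA_n$ and $\cC_n$ are invertible. For a fixed $\varepsilon\in(0,1)$ we put
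\[
m_n(\varepsilon)=\min\{m:\Psi_m(M_n)\le\varepsilon\},\qquad g_n=\max_{p,q}|(\cA_n^{-1})_{p,q}| .
\]

We call $F$ \emph{admissible} if it is continuous on the circle and there are finitely many breakpoints such that $F$ is $C^4$ on each closed arc between them. Away from the breakpoints, the limit
\[
\Lambda(\theta)=\lim_{n\to\infty}\Lambda_n(\theta),\qquad \Lambda_n(\theta)=\sum_{|j|<n}|j|F_je^{\ii j\theta},
\]
exists. We call a real zero $t$ of $\det F$ \emph{nondegenerate} if it is not a breakpoint and
\begin{equation}\label{eq:nondeg}
\tr\big(\adj F(t)\,\Lambda(t)\big)\neq0 ,
\end{equation}
where $\adj$ is the adjugate. This does not restrict the order of the zero. It says that the determinant of the Fej\'er mean of $F$, which is the symbol of $\cC_n$, has exact order $1/n$ at $t$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $F$ be admissible. Assume that $\det F$ has at least one real zero and that all its real zeros are simple and nondegenerate. There are constants $C,K,n_0$, depending only on $F$, such that for $n\ge n_0$ and $m\ge1$
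\begin{equation}\label{eq:main}
1-(Cm)^m\frac{\log n}{\sqrt n}\ \le\ \Psi_m(M_n)\ \le\ \sqrt n\,\big((1+g_n)\log n\big)^K\Big(\frac Cm\Big)^m .
\end{equation}
Consequently
\[
m_n(\varepsilon)\ge\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
\]
Equality holds along every sequence of sizes with $g_n\le n^{o(1)}$. If only $g_n\le n^{O(1)}$, then $m_n(\varepsilon)$ still has order $\log n/\log\log n$.
\end{thm}

For the test problem, all the assumptions can be verified.

\begin{thm}\label{thm:test}
Let $F$ be given by \eqref{eq:test}. There is a set of sizes $n$ of natural density one on which $\cA_n$ and $\cC_n$ are invertible and, for every fixed $\varepsilon\in(0,1)$,
\[
m_n(\varepsilon)=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
\]
On the same set, right-preconditioned GMRES with the all-ones right-hand side reaches relative residual $\varepsilon$ in $O(\log\log n/\log\log\log n)$ steps.
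\end{thm}

Corollary \ref{cor:shift} gives the same law for most real shifts of a polynomial symbol in the class of \cite{AT}, among the shifts to which Theorem \ref{thm:main} applies. At a multiple zero the loss is much larger.

\begin{thm}\label{thm:multiple}
Let $F$ be a trigonometric polynomial with $\det F\not\equiv0$. Assume that the largest order of a real zero of $\det F$ is $\nu\ge2$, and that some zero of order $\nu$ is nondegenerate. There are constants $C,K,n_0$, depending only on $F$, such that for $n\ge n_0$ and $m\ge1$
\[
1-\frac{Cm}{n^{1-1/\nu}}\ \le\ \Psi_m(M_n)\ \le\ \big(1+\norm{\cA_n^{-1}}\big)^K\Big(\frac{Cn^{1-1/\nu}}m\Big)^{\nu m}.
\]
In particular, $m_n(\varepsilon)$ has order $n^{1-1/\nu}$ if $\norm{\cA_n^{-1}}\le n^{O(1)}$.
\end{thm}

The closest earlier results concern scalar Hermitian matrices. For positive continuous symbols, T.~Chan's circulant gives superlinear convergence \cite{CY}. For nonnegative symbols with zeros, Tyrtyshnikov \cite{Ty} estimated the number of outlying eigenvalues and explained why the optimal circulant can be worse than Strang's. Higher-order kernels remove this defect \cite{CYN}. In that setting a count of outliers already suggests the scale $n^{1-1/\nu}$. Theorem \ref{thm:multiple} establishes it for the iterations themselves, without symmetry or definiteness.

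For symbols that change sign, R.~Chan, Potts and Steidl \cite{CPS} constructed other circulants, for which MINRES needs $O(\log n)$ steps under polynomial conditioning; see also \cite{NP}. We know of no earlier unbounded lower bound on the iteration count at simple zeros, even for $k=1$. Our proof does not count outliers. It works directly with the Krylov vectors.

Section \ref{sec:tools} collects the tools. Section \ref{sec:proof} proves Theorems \ref{thm:main} and \ref{thm:multiple}. Section \ref{sec:examples} proves Theorem \ref{thm:test} and gives further examples, and Section \ref{sec:end} discusses what remains open.

\section{Preliminary tools: GMRES residuals, Fourier basis, finite sections}\label{sec:tools}

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^k$ and the spectral norm on $\mathbb C^{k\times k}$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and are zero beyond the size of the matrix. The letters $c,C$ and the $O$-terms involve positive constants that depend only on $F$ and may change from line to line. The size $n$ is always large.

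\subsection{Two facts on GMRES}

The first lemma is \cite[Theorem 2.1]{FLT}, which extends a result of Zavorin. The second is a variant of Moret's estimate \cite{Mo}. We include the short proofs.

\begin{lem}\label{lem:dual}
For every square matrix $M$ we have $\Psi_m(M)=\Psi_m(M^*)$.
\end{lem}
\begin{proof}
Let $\norm b=1$ and let $r\ne0$ be its optimal residual. Then $r\perp Mb,\dots,M^mb$, so $b^*P(M^*)r=b^*r=\norm r^2$ for all $P\in\cP_m$. Hence $\Psi_m(M^*)\ge\norm r$. Now maximize over $b$, and exchange $M$ and $M^*$.
\end{proof}

Replacing $F$ by $F^*$ replaces $\cA_n$, $\cC_n$ and $\Lambda$ by their adjoints, and preserves the assumptions of Theorems \ref{thm:main} and \ref{thm:multiple}. It therefore suffices to prove each of their inequalities for one of the two choices of $M_n$.

\begin{lem}\label{lem:product}
If $M$ is invertible and $I-M^{-1}=BV$, then
\[
\min_{P\in\cP_m}\norm{P(M)b}\le\norm b\prod_{j=1}^m\sigma_j(B)\sigma_j(V).
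\]
\end{lem}
\begin{proof}
If $Mb,\dots,M^mb$ are dependent, the minimum is zero. Otherwise it equals $\vol(b,Mb,\dots,M^mb)/\vol(Mb,\dots,M^mb)$, where $\vol$ is the volume of the spanned parallelepiped. Since $M^jb-M^{j-1}b=BVM^jb$, the numerator is at most $\norm b\vol(BVMb,\dots,BVM^mb)$. Finally, a matrix multiplies $m$-dimensional volumes by at most the product of its $m$ largest singular values.
\end{proof}

\subsection{Toeplitz matrices in the Fourier basis}

After a permutation, $\cA_n=[F_{p-q}]_{p,q=0}^{n-1}$, and $\cC_n$ is the block circulant whose first block column has entries $((n-j)F_j+jF_{j-n})/n$, $0\le j<n$. We use this ordering unless stated otherwise. Sums over $\theta$ or $\varphi$ run over the grid $\Gamma_n=(2\pi/n)\mathbb Z$ modulo $2\pi$. For $x=(x_p)_{p=0}^{n-1}$ with $x_p\in\mathbb C^k$, put
\[
\hat x(\theta)=\frac1n\sum_px_pe^{\ii p\theta},\qquad\norm x_*=\sum_\theta|\hat x(\theta)| .
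\]
Then $\norm x^2=n\sum_\theta|\hat x(\theta)|^2$ and $\norm x_\infty\le\norm x_*$. For $1\le J\le n$ define
\[
G_{J,n}(\theta)=\sum_{J\le|j|<n}\operatorname{sgn}(j)F_je^{\ii j\theta},\qquad
L_{J,n}(\theta,\varphi)=\frac{G_{J,n}(\theta)-G_{J,n}(\varphi)}{e^{\ii(\theta-\varphi)}-1}.
\]
Expanding the quotient gives the following formula, which we also use for $\theta=\varphi$:
\begin{equation}\label{eq:expand}
L_{J,n}(\theta,\varphi)=\sum_{J\le j<n}\Big(F_j\sum_{a=0}^{j-1}e^{\ii a\theta+\ii(j-a)\varphi}+F_{-j}\sum_{a=1}^{j}e^{-\ii a\theta-\ii(j-a)\varphi}\Big).
\end{equation}
We write $L_n=L_{1,n}$, so that $L_n(\theta,\theta)=\Lambda_n(\theta)$. The Fej\'er mean of $F$ is $\Phi_n(\theta)=\sum_{|j|<n}(1-|j|/n)F_je^{\ii j\theta}$. The next lemma is the known Cauchy-like form of a Toeplitz matrix; see, for instance, \cite{GKO}.

\begin{lem}\label{lem:fourier}
For $\theta\in\Gamma_n$ we have $\widehat{\cC_nx}(\theta)=\Phi_n(\theta)\hat x(\theta)$ and
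\[
\widehat{\cA_nx}(\theta)-\widehat{\cC_nx}(\theta)=\frac1n\Big(\Lambda_n(\theta)\hat x(\theta)-\sum_\varphi L_n(\theta,\varphi)\hat x(\varphi)\Big).
\]
\end{lem}
\begin{proof}
The first identity follows from the first block column of $\cC_n$. With $\omega=e^{\ii(\theta-\varphi)}$, the $(\theta,\varphi)$ block of $\cA_n$ in the Fourier basis is $n^{-1}\sum_jF_je^{\ii j\theta}\sum_q\omega^q$, where $0\le q<n$ and $0\le q+j<n$. For $\theta=\varphi$ this is $\Phi_n(\theta)$. Otherwise the inner sum equals $\operatorname{sgn}(j)(\omega^{-j}-1)/(\omega-1)$, and the block is $-L_n(\theta,\varphi)/n$.
\end{proof}

For the test problem we also need the finite section method in $\ell^1$.

\begin{thm}[Baxter \cite{Ba}; see also \cite{BS}]\label{thm:baxter}
Let $h$ be a strictly positive function with absolutely summable Fourier coefficients. Then $T(h)=[h_{p-q}]_{p,q\ge0}$ is invertible on $\ell^1$, and $\sup_n\norm{T_n(h)^{-1}}_{1\to1}<\infty$. For each $u\in\ell^1$, the vectors $T_n(h)^{-1}(u_p)_{p<n}$, extended by zero, converge to $T(h)^{-1}u$ in $\ell^1$.
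\end{thm}

\section{Proof of the main results}\label{sec:proof}

Until Subsection \ref{ssec:multiple}, $F$ satisfies the assumptions of Theorem \ref{thm:main}. Let $t_1,\dots,t_s$ be the zeros of $\det F$ modulo $2\pi$. Since $(\det F)'=\tr(\adj F\cdot F')$ does not vanish at $t_i$, the matrix $F(t_i)$ has rank $k-1$. Choose vectors with
\[
F(t_i)v_i=0,\qquad w_i^*F(t_i)=0,\qquad|v_i|=1,\qquad w_i^*F'(t_i)v_i=1 .
\]
Then $\adj F(t_i)=(\det F)'(t_i)\,v_iw_i^*$, so \eqref{eq:nondeg} becomes
\[
\gamma_i:=w_i^*\Lambda(t_i)v_i\ne0 .
\]
Fix small disjoint closed arcs $U_i$ centered at the $t_i$ and free of breakpoints, and let $U$ be their union. Put
\[
\rho(\theta)=\dist(\theta,\{t_1,\dots,t_s\})+1/n .
\]
We will use that $\sum_\theta(n\rho)^{-1}\le C\log n$, $\sum_\theta(n\rho)^{-2}\le C$ and $\sum_\theta\rho^{-1/2}\le Cn$.

\begin{lem}\label{lem:kernel}
The following estimates hold uniformly for $1\le J\le n$.
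\begin{enumerate}
\item[(a)] For $\theta\in U$ and all $\varphi$, $|L_{J,n}(\theta,\varphi)|\le C/J$ and $|\partial_\theta L_{J,n}(\theta,\varphi)|\le C$. The same holds with the roles of the two variables exchanged.
\item[(b)] We have $\sum_\theta|\Lambda_n(\theta)|\le Cn$ and $\sum_\theta|L_n(\theta,\varphi)|\le Cn$ for all $\varphi$. Moreover, $\sum_{\theta,\varphi}|L_{J,n}(\theta,\varphi)|^2\le Cn^2/J^2$.
\item[(c)] On $U$, the function $\Lambda$ is Lipschitz, $\Lambda_n=\Lambda+O(1/n)$ and $\Phi_n=F-\Lambda/n+O(n^{-2})$.
\item[(d)] There is a constant $K_0$ such that, whenever $n\rho(\theta)>K_0$, we have $|\Phi_n(\theta)^{-1}|\le C/\rho(\theta)$ and, if also $\theta\in U_i$,
\[
\Phi_n(\theta)^{-1}=\frac{v_iw_i^*}{\theta-t_i}+O\Big(1+\frac1{n\rho(\theta)^2}\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Integration by parts gives $F_j=\sum_\xi e^{-\ii j\xi}(X_\xi j^{-2}+Y_\xi j^{-3})+O(j^{-4})$, where $\xi$ runs over the breakpoints and $X_\xi,Y_\xi$ are fixed matrices. Thus $|G_{J,n}|\le C/J$ everywhere. On a neighborhood of $U$ the partial sums of $\sum e^{\pm\ii j(\theta-\xi)}$ are bounded. Summation by parts then shows that, on this neighborhood,
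\[
|G_{J,n}'|\le C/J,\qquad|G_{J,n}''|\le C,\qquad\Big|F(\theta)-\sum_{|j|<n}F_je^{\ii j\theta}\Big|\le C/n^2 .
\]
Since $G_{J,n}'=\ii(\Lambda_n-\Lambda_J)$, this proves (c). It also proves (a): for $\varphi$ away from $\theta$ use the definition of $L_{J,n}$, and for $\varphi$ close to $\theta$ write
\[
L_{J,n}(\theta,\varphi)=\frac{\theta-\varphi}{e^{\ii(\theta-\varphi)}-1}\int_0^1G_{J,n}'(\varphi+u(\theta-\varphi))\,du .
\]

The coefficient of $e^{\ii a\theta}$ in $\Lambda_n(\theta)$, and by \eqref{eq:expand} in $L_n(\theta,\varphi)$, is $O(1/(1+|a|))$. The squared norms of the coefficients of $L_{J,n}$, as a polynomial in two variables, sum to $O(J^{-2})$. All frequencies lie in $(-n,n)$, so in each variable at most two of them coincide on $\Gamma_n$. Now (b) follows from Parseval's identity and the Cauchy--Schwarz inequality.

Outside $U$, (d) follows from the uniform convergence $\Phi_n\to F$. On $U_i$, Cramer's rule gives $F(\theta)^{-1}=v_iw_i^*/(\theta-t_i)+O(1)$, and $\Phi_n-F=O(1/n)$. A Neumann series completes the proof.
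\end{proof}

We call a grid point \emph{resonant} if $n\rho(\theta)\le K_0$. There are $O(1)$ such points. At them, $\Phi_n$ may be arbitrarily close to singular.

\subsection{The lower bound}

Consider the functionals
\[
\ell_i(x)=w_i^*\sum_\varphi L_n(t_i,\varphi)\hat x(\varphi).
\]
By Lemma \ref{lem:kernel}(a), $|\ell_i(x)|\le C\norm x_*$. Informally, $\ell_i(x)$ is the strength of a wave of frequency $t_i$ in $\cC_n^{-1}\cA_nx$. Such a wave fills all $n$ positions, so it must be very weak in a residual of norm at most one. We will show that this leaves GMRES almost no freedom.

\begin{lem}\label{lem:start}
For each large $n$ there is a coordinate vector $r$ with $|\ell_1(r)|\ge c$.
\end{lem}
\begin{proof}
Let $x$ have a single nonzero block $u$. If this block is in position $n-p$, with $p\ge1$ fixed, then \eqref{eq:expand} gives $\ell_1(x)\to\lambda_p^+u$. If it is in position $p$, with $p\ge0$ fixed, then $\ell_1(x)\to\lambda_p^-u$. Here
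\[
\lambda_p^+=w_1^*\sum_{a\ge0}F_{a+p}e^{\ii at_1},\qquad\lambda_p^-=w_1^*\sum_{a\ge1}F_{-a-p}e^{-\ii at_1}.
\]
We have $\lambda_p^+-e^{\ii t_1}\lambda_{p+1}^+=w_1^*F_p$ and $e^{\ii t_1}\lambda_p^--\lambda_{p+1}^-=w_1^*F_{-p-1}$. If all the $\lambda_p^\pm$ vanished, $w_1^*F$ would be constant, contrary to $w_1^*F'(t_1)v_1=1$. So some entry of some $\lambda_p^\pm$ is nonzero.
\end{proof}

\begin{thm}\label{thm:lower}
Let $r$ be as in Lemma \ref{lem:start}. There is a constant $C_0$ such that, for all large $n$ with $\cC_n$ invertible, all $m\ge1$ and all $P\in\cP_m$,
\[
\norm{P(\cC_n^{-1}\cA_n)r}\ge1-(C_0m)^m\,n^{-1/2}\log n .
\]
\end{thm}
\begin{proof}
We choose $C_0\ge e$ at the end; the other constants will not depend on it. We may assume that $(C_0m)^m\log n\le\sqrt n$, so that $m\le\log n$, and that the left-hand side is at most one.

Write $P(z)=\sum_{j=0}^m\alpha_j(z-1)^{m-j}$ and $N=\cC_n^{-1}(\cA_n-\cC_n)$. Horner's scheme
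\[
x_0=\alpha_0r,\qquad x_{j+1}=Nx_j+\alpha_{j+1}r
\]
produces vectors in $\mathbb C^{kn}$ and ends with $x_m=P(\cC_n^{-1}\cA_n)r$. Put
\[
X=\max_{0\le j\le m}\big(|\alpha_j|+\norm{x_j}_*\big),\qquad\eta=n^{-1/2}+X/n .
\]
We have $|\hat r(\theta)|=1/n$ and $|\hat x_m(\theta)|\le n^{-1/2}$. By Lemma \ref{lem:fourier},
\begin{equation}\label{eq:rec}
n\Phi_n(\theta)\big(\hat x_{j+1}(\theta)-\alpha_{j+1}\hat r(\theta)\big)=\Lambda_n(\theta)\hat x_j(\theta)-\sum_\varphi L_n(\theta,\varphi)\hat x_j(\varphi).
\end{equation}

\emph{Step 1: the numbers $\ell_i(x_j)$ are small.} Fix $i$, and let $\theta=t_i+\tau/n$ be a grid point with $|\tau|\le K_0+2\pi m$. The right-hand side of \eqref{eq:rec} is $O(X)$, and $\Phi_n(\theta)=F(t_i)+O(m/n)$. Hence $F(t_i)\hat x_j(\theta)=O(mX/n)$ for $1\le j\le m$. This also holds for $j=0$, because $|\hat x_0(\theta)|\le X/n$. As $v_i$ spans the kernel of $F(t_i)$, we get
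\[
\hat x_j(\theta)=a_jv_i+O(mX/n),\qquad a_j=v_i^*\hat x_j(\theta).
\]
By Lemma \ref{lem:kernel}(c),
\[
nw_i^*\Phi_n(\theta)=\tau w_i^*F'(t_i)-w_i^*\Lambda(t_i)+O(m^2/n).
\]
Multiplying \eqref{eq:rec} by $w_i^*$ and using parts (a) and (c) of that lemma, we obtain
\[
(\tau-\gamma_i)a_{j+1}=\gamma_ia_j-\ell_i(x_j)+O(m^2X/n),\qquad0\le j<m .
\]
Let $y=(\tau-\gamma_i)/\gamma_i$, so that $|y|\le Cm$. We solve this recurrence backwards, starting from $|a_m|\le n^{-1/2}$:
\begin{equation}\label{eq:back}
a_j=\frac1{\gamma_i}\sum_{h=j}^{m-1}\ell_i(x_h)\,y^{h-j}+O\big((Cm)^m\eta\big).
\end{equation}
Since $|a_0|\le X/n$, the polynomial $\sum_{h<m}\ell_i(x_h)y^h$ has modulus at most $(Cm)^m\eta$ at the $m$ nodes $y$ given by the grid points with $0\le\tau<2\pi m$. These nodes form an arithmetic progression with difference $2\pi/\gamma_i$. For the $h$-th Lagrange basis polynomial, $0\le h<m$, the moduli of the coefficients sum to at most
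\[
\frac{(1+Cm)^{m-1}\,|\gamma_i/2\pi|^{m-1}}{h!\,(m-1-h)!}\le C^m .
\]
Interpolation therefore gives
\begin{equation}\label{eq:ell}
|\ell_i(x_j)|\le(Cm)^m\eta,\qquad0\le j<m .
\end{equation}
At a resonant point $|y|\le C$, so \eqref{eq:back} and \eqref{eq:ell} imply
\begin{equation}\label{eq:res}
|\hat x_j(\theta)|\le(Cm)^m\eta,\qquad0\le j\le m,\quad\theta\text{ resonant}.
\end{equation}

\emph{Step 2: the effect of $N$.} We claim that, with $E=(Cm)^m\eta\log n$,
\begin{equation}\label{eq:step}
\norm{Nx_j}_*\le C\norm{x_j}_*+E,\qquad0\le j<m .
\end{equation}
Since $Nx_j=x_{j+1}-\alpha_{j+1}r$, the resonant points contribute at most $(Cm)^m\eta$, by \eqref{eq:res}. The points outside $U$ contribute at most $C\norm{x_j}_*$, by \eqref{eq:rec} and Lemma \ref{lem:kernel}(b),(d). At a nonresonant $\theta\in U_i$, we use $L_n(\theta,\varphi)=L_n(t_i,\varphi)+O(\rho(\theta))$ and the expansion in Lemma \ref{lem:kernel}(d) to get
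\[
|\widehat{Nx_j}(\theta)|\le C|\hat x_j(\theta)|+\frac{C|\ell_i(x_j)|}{n\rho(\theta)}+C\Big(\frac1n+\frac1{(n\rho(\theta))^2}\Big)\norm{x_j}_* .
\]
Summing over $\theta$ and using \eqref{eq:ell} proves \eqref{eq:step}.

\emph{Step 3: $P$ is close to the constant $1$.} With $x_{-1}=0$, we have $\alpha_j\ell_1(r)=\ell_1(x_j)-\ell_1(Nx_{j-1})$. Since $|\ell_1(r)|\ge c$ and $\norm r_*=1$, the estimates \eqref{eq:ell} and \eqref{eq:step} give
\[
|\alpha_j|+\norm{x_j}_*\le C\big(\norm{x_{j-1}}_*+E\big),\qquad0\le j<m .
\]
By induction these quantities are at most $C^mE$, and so is $\norm{Nx_{m-1}}_*$. The condition $P(0)=1$ now gives $|\alpha_m-1|\le C^mE$. Thus, for a constant $C_1$,
\[
\norm{x_m-r}_*\le(C_1m)^m\eta\log n,\qquad X\le2+(C_1m)^m\eta\log n .
\]
Take $C_0=\max(e,2C_1)$. Then $(C_1m)^m\log n\le\sqrt n/2$, so the second inequality gives $X\le5$, and hence $\eta\le2n^{-1/2}$. Since $r$ is a coordinate vector,
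\[
\norm{x_m}\ge1-\norm{x_m-r}_\infty\ge1-(C_0m)^m\,n^{-1/2}\log n .\qedhere
\]
\end{proof}

Theorem \ref{thm:lower} also bounds errors. For the system $\cA_nx=\cA_nr$, the error of any vector in the $m$-th preconditioned Krylov space has the form $P(\cC_n^{-1}\cA_n)r$. The bound therefore applies to every method that takes its iterates from this space.

\subsection{The upper bound}

Let $D$ be the block circulant with $\widehat{Dx}=\rho^{1/2}\hat x$, and put
\[
B=D^{-1}(\cA_n-\cC_n)D^{-1},\qquad V=D\cA_n^{-1}D .
\]

\begin{lem}\label{lem:sv}
There is a constant $j_0$ such that $\sigma_j(B)\le C/j$ and $\sigma_j(V)\le C$ for $j>j_0$. Moreover, $\norm B\le C\log^2n$ and $\norm V\le C(1+g_n)\log^3n$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:fourier}, $B$ is unitarily similar to $B_1-B_2$, where $B_1$ is block diagonal with blocks $\Lambda_n(\theta)/(n\rho(\theta))$ and
\[
B_2(\theta,\varphi)=\frac{L_n(\theta,\varphi)}{n\sqrt{\rho(\theta)\rho(\varphi)}} .
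\]
The blocks of $B_1$ with $\theta\in U$ are $O(1/(n\rho))$. The norms of the others have bounded sum, by Lemma \ref{lem:kernel}(b). Hence $\sigma_j(B_1)\le C/j$.

For $B_2$, split $L_n=L_{1,J}+L_{J,n}$. The first term has degree less than $J$ in $\theta$, so it contributes rank at most $2Jk$. From the second term subtract its value at $(t_i,\varphi)$ whenever $\theta\in U_i$, and then do the same in the other variable. This is a correction of rank at most $2sk$. Call the resulting kernel $L^\flat$. If $\theta\in U$ or $\varphi\in U$, then Lemma \ref{lem:kernel}(a) and the bound $\rho\ge c$ outside $U$ give
\[
|L^\flat(\theta,\varphi)|^2\le C\min\{J^{-1},\rho(\theta),\rho(\varphi)\}^2\le CJ^{-1}\sqrt{\rho(\theta)\rho(\varphi)} .
\]
For the other pairs $L^\flat=L_{J,n}$, and Lemma \ref{lem:kernel}(b) applies. So $B_2$ is the sum of a matrix of rank at most $2(J+s)k$ and a matrix of Frobenius norm at most $CJ^{-1/2}$. The $J$-th singular value of the latter is at most $C/J$. This proves the estimate on $\sigma_j(B)$.

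Let $\tilde\cC$ be obtained from $\cC_n$ by replacing $\Phi_n(\theta)$ with $F(t_i+1/n)$ at each resonant point $\theta\in U_i$. By Lemma \ref{lem:kernel}(d) and the bound $|F(t_i+1/n)^{-1}|\le Cn$, the matrix $V_0=D\tilde\cC^{-1}D$ has bounded norm. The difference $\cC_n-\tilde\cC$ has bounded rank and entries $O(n^{-2})$. From
\[
V^{-1}=V_0^{-1}+D^{-1}(\cC_n-\tilde\cC)D^{-1}+B
\]
we see that all but a bounded number of the singular values of $V^{-1}$ are at least $c$. This proves the estimate on $\sigma_j(V)$.

It remains to bound the norms. The Cauchy--Schwarz inequality gives $\norm x_\infty\le\norm x_*\le C\sqrt{\log n}\norm{Dx}$. Since $D$ is Hermitian,
\[
\norm{D^{-1}}_{1\to2}=\norm{D^{-1}}_{2\to\infty}\le C\sqrt{\log n}.
\]
The norms of the $k\times k$ blocks of $\cA_n-\cC_n$ sum to
\[
2\sum_{j=1}^{n-1}\frac{j(n-j)}n\,|F_j-F_{j-n}|\le C\log n .
\]
Thus $\cA_n-\cC_n$ and $Z=\cA_n-\tilde\cC$ have norm $O(\log n)$ from $\ell^\infty$ to $\ell^1$. This gives the bound on $\norm B$. The bound on $\norm V$ follows from $\norm{\cA_n^{-1}}_{1\to\infty}=g_n$ and the resolvent identity
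\[
V=V_0-V_0D^{-1}ZD^{-1}V_0+V_0D^{-1}Z\cA_n^{-1}ZD^{-1}V_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound in \eqref{eq:main} is Theorem \ref{thm:lower}. For $M=D^{-1}\cA_n\cC_n^{-1}D$ we have $I-M^{-1}=BV$. Apply Lemmas \ref{lem:product} and \ref{lem:sv} to the vector $D^{-1}b$. Since $\norm D\le C$ and $m!\ge(m/e)^m$, we obtain
\begin{equation}\label{eq:upper}
\min_{P\in\cP_m}\norm{P(\cA_n\cC_n^{-1})b}\le\big((1+g_n)\log n\big)^K\Big(\frac Cm\Big)^m\norm{D^{-1}b}
\end{equation}
with $K=5j_0$. As $\norm{D^{-1}}\le\sqrt n$, the upper bound in \eqref{eq:main} follows.

If $m=\lfloor\beta\log n/\log\log n\rfloor$ with $\beta>0$ fixed, then $(Cm)^m=n^{\beta+o(1)}$ and $(C/m)^m=n^{-\beta+o(1)}$. Hence $\Psi_m(M_n)\to1$ for $\beta<\frac12$. If $g_n\le n^{\alpha+o(1)}$ with $\alpha\ge0$, then $\Psi_m(M_n)\to0$ for $\beta>\frac12+K\alpha$. This gives the statements on $m_n(\varepsilon)$.
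\end{proof}

\subsection{Zeros of higher order}\label{ssec:multiple}

Let $F$ be a trigonometric polynomial of degree $d$. Then $\Phi_n=F-\Lambda/n$ for $n>d$. Let $\cS_n$ be Strang's block circulant, defined by $\widehat{\cS_nx}=F\hat x$. The difference $\cA_n-\cS_n$ is supported in the corners and has rank at most $2dk$.

\begin{proof}[Proof of Theorem \ref{thm:multiple}]
We take $M_n=\cA_n\cC_n^{-1}$. Let $t$ be a nondegenerate zero of order $\nu$, and write $u=\theta-t\in[-\pi,\pi]$. We have $\det\Phi_n=\det F-R_n/n$, where $R_n$ is a trigonometric polynomial of degree at most $kd$ with bounded coefficients. By \eqref{eq:nondeg}, $R_n(t)$ has a nonzero limit. Hence $c_n=R_n'(t)/R_n(t)$ is bounded, and
\[
Q_0(\theta)=(1-c_n\sin u)\,\frac{\det\Phi_n(\theta)}{\det\Phi_n(t)}=1+O\big(u^2+n|u|^\nu\big).
\]
Let $N=\lceil An^{1/\nu}\rceil$, with a constant $A\ge2$, and define
\[
Q(\theta)=Q_0(\theta)\Big(\frac{\sin(Nu/2)}{N\sin(u/2)}\Big)^{2\nu}.
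\]
With $y=N|u|$, the last factor is at most $(1+cy^2)^{-\nu}$. Indeed, the square of the quotient is at most $1-cy^2$ for $y\le2\pi$, and at most $\pi^2/y^2$ for $y\ge2\pi$. Also $u^2+n|u|^\nu\le2A^{-2}(y^2+y^{2\nu})$, since $\nu\ge2$. If $A$ is large enough, we therefore have
\[
|Q|\le1,\qquad Q(t)=1 .
\]
Since $Q$ contains the factor $\det\Phi_n$, the functions $Q$, $Q\Phi_n^{-1}$ and $QF\Phi_n^{-1}$ are trigonometric polynomials. Their degrees are at most $N'=\nu N+kd+1$.

Put $l=mN'+d$, so that $l\le Cmn^{1/\nu}$. We may assume $2l<n$. Identify a vector $(x_p)$ with the polynomial $x(\theta)=\sum_px_pe^{\ii p\theta}$. On vectors supported in $[d,n-1-d]$, the matrices $\cA_n$ and $\cC_n$ act as multiplication by $F$ and $\Phi_n$. Choose a unit vector $w$ with $w^*F(t)=0$, and let
\[
b(\theta)=Q(\theta)^m\sum_{p=l}^{n-1-l}e^{\ii p(\theta-t)}w .
\]
Then $\norm b^2\le n-2l$ and $w^*b(t)=n-2l$. For $0\le j<m$, the function $z_j=\Phi_n^{-1}(F\Phi_n^{-1})^jb$ is a polynomial with frequencies in $[d,n-1-d]$. By induction, $M_n^{j+1}b=Fz_j$, so $w^*(M_n^{j+1}b)(t)=0$. Every residual $r=P(M_n)b$ thus satisfies
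\[
n-2l=w^*r(t)\le\sqrt n\,\norm r .
\]
It follows that $\Psi_m(M_n)\ge(1-2l/n)^{1/2}\ge1-2l/n$, which is the lower bound.

For the upper bound, $\norm{\cS_n-\cC_n}\le C/n$ gives $\sigma_j(\cA_n-\cC_n)\le C/n$ for $j>2dk$, while $\norm{\cA_n-\cC_n}\le C$. The least singular value of $F(\theta)$ is at least $c|\det F(\theta)|$. For $J\ge1$, at most $CJ$ singular values of $\cS_n$ are therefore below $(J/n)^\nu$, and by interlacing the same holds for $\cA_n$. So $\sigma_j(\cA_n^{-1})\le C(n/j)^\nu$ for all $j$ beyond a constant. Now apply Lemma \ref{lem:product} to $I-M_n^{-1}=(\cA_n-\cC_n)\cA_n^{-1}$.
\end{proof}

\section{The test problem and further examples}\label{sec:examples}

\subsection{The test problem}

Let $F$ be given by \eqref{eq:test}. It is admissible, with the single breakpoint $\pi$. Put $a=2-2\cos\theta$, $f=\theta^2$ and $\Delta=\det F=a(f-a)-1$.

\begin{lem}\label{lem:zeros}
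The function $\Delta$ has exactly two zeros $\pm t$ in $[-\pi,\pi]$. They are simple and nondegenerate, and $t/\pi$ is irrational.
\end{lem}
\begin{proof}
On $(0,\pi)$, the functions $a$ and $f-a$ are positive and have positive derivatives. At $\theta=\pi/2$ we have $a=2$ and $\Delta=\pi^2/2-5<0$. At the point where $a=2.1$ we have $\theta>1.62$, so $\Delta>0$. Thus there is exactly one zero $t\in[0,\pi]$, it is simple, and $a(t)=2+u$ with $0<u<0.1$.

From $\theta^2=\pi^2/3+4\sum_{j\ge1}(-1)^jj^{-2}\cos j\theta$ we find
\[
\Lambda=\begin{bmatrix}-2\cos\theta&-8\cos\theta+4\cos2\theta\\0&-2\log(2+2\cos\theta)\end{bmatrix}.
\]
At $\pm t$, the trace in \eqref{eq:nondeg} equals
\[
t^2u-2(2+u)\log(2-u)+4-4u-2u^2>-2.94+3.58>0 .
\]
If $t/\pi$ were rational, then $a(t)$ and $t^2=a(t)+1/a(t)$ would be algebraic. This would make $\pi$ algebraic.
\end{proof}

Put $a_*=a(t)$ and $h=\Delta/(a-a_*)$. The function $f=4\arcsin^2(\sqrt a/2)=a+a^2/12+\cdots$ is a power series in $a$ with positive coefficients. So $\Delta$ is a convex function of $a$, and its difference quotient $h$ is nondecreasing in $a$. Hence
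\begin{equation}\label{eq:hmin}
h(\theta)\ge h(0)=1/a_*>0 .
\end{equation}
Also, $h$ is even and admissible, so Theorem \ref{thm:baxter} applies to it. Define the real vectors
\[
\psi^{(n)}=T_n(h)^{-1}\big((f-h)_{p+1}\big)_{0\le p<n},\qquad\psi=T(h)^{-1}\big((f-h)_{p+1}\big)_{p\ge0},
\]
where $(f-h)_j$ are Fourier coefficients. Then $\psi^{(n)}\to\psi$ in $\ell^1$, and so
\[
\kappa_n:=e^{-\ii t}+\sum_p\psi^{(n)}_pe^{\ii pt}\ \longrightarrow\ \kappa:=e^{-\ii t}+\sum_p\psi_pe^{\ii pt}.
\]

\begin{lem}\label{lem:inverse}
If $\delta_n=|\operatorname{Im}(\kappa_n^2e^{-\ii(n-1)t})|$ is nonzero, then $\cA_n$ is invertible and $g_n\le C/\delta_n$.
\end{lem}
\begin{proof}
We use the original ordering, in which the $(2,1)$ block of $\cA_n$ is the identity. The matrices $T_n(a)$ and $T_n(f)$ are uniformly bounded on $\ell^1$ and $\ell^\infty$. Block elimination therefore reduces the claim to $\norm{S^{-1}}_{1\to\infty}\le C/\delta_n$, where
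\[
S=T_n(a)T_n(f)-T_n(a^2+1).
\]
For $v\in\mathbb R^n$, let $R(v)$ be the matrix whose first row is $v^T$, whose last row is $v^T$ reversed, and whose other rows vanish. For every real even $\phi$ and every constant $\lambda$, direct multiplication gives
\[
T_n(a-\lambda)T_n(\phi)=T_n((a-\lambda)\phi)+R\big((\phi_{p+1})_{0\le p<n}\big).
\]
We use this with $(\lambda,\phi)=(0,f)$ and with $(\lambda,\phi)=(a_*,h)$. Since $T_n(h)$ is symmetric and commutes with reversal,
\[
S=\big(T_n(a-a_*)+R(\psi^{(n)})\big)\,T_n(h).
\]
By Theorem \ref{thm:baxter} and symmetry, $T_n(h)^{-1}$ is uniformly bounded on $\ell^\infty$.

It remains to solve $(T_n(a-a_*)+R(\psi^{(n)}))z=y$. The interior rows read $-z_{p-1}+2z_p\cos t-z_{p+1}=y_p$, and their general solution is
\[
z_p=\alpha e^{\ii pt}+\beta e^{-\ii pt}-\sum_{1\le q<p}y_q\frac{\sin((p-q)t)}{\sin t}.
\]
The last sum is $O(\norm y_1)$. The first and last rows give a system for $(\alpha,\beta)$ with right-hand side $O(\norm y_1)$ and matrix
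\[
\begin{bmatrix}\kappa_n&\overline{\kappa_n}\\ e^{\ii(n-1)t}\,\overline{\kappa_n}&e^{-\ii(n-1)t}\kappa_n\end{bmatrix}.
\]
Its entries are bounded and its determinant has modulus $2\delta_n$. Hence the solution exists, and $\norm z_\infty\le C\norm y_1/\delta_n$.
\end{proof}

\begin{lem}\label{lem:kappa}
We have $\kappa\ne0$.
\end{lem}
\begin{proof}
Write $z=e^{\ii\theta}$, so that $a=-(1-z)^2/z$. Let $\psi(z)=\sum_p\psi_pz^p$ and
\[
H(z)=a_*-(1-z)^2\psi(z).
\]
Then $H(e^{\ii t})=a_*e^{\ii t}\kappa$. By the definition of $\psi$, the function $h\psi-z^{-1}(f-h)$ has only negative frequencies. Multiply it by $za$ and use $a(f-h)=a^2+1-a_*h$. We find that $hH-(a^2+1)$ has no frequency above $1$. So $hH$ has no frequency above $2$.

Take the Wiener--Hopf factorization $h=|h_+|^2$, where $h_+^{\pm1}$ are analytic in the unit disk and continuous on its closure. Then $h_+H=hH/\overline{h_+}$ has frequencies only in $\{0,1,2\}$.

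Suppose that $\kappa=0$. Since $H$ has real coefficients, it vanishes at $e^{\pm\ii t}$. Comparing values at $z=1$, we get
\[
h_+(z)H(z)=h_+(1)\big((1-z)^2+a_*z\big).
\]
By \eqref{eq:hmin} and the maximum principle for $1/h_+$, we have $|h_+(z)|\ge|h_+(1)|$ in the disk. Thus $|H(1-x)|\le a_*-a_*x+x^2$ for small $x>0$. But the definition of $H$ gives $H(1-x)=a_*+O(x^2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
By Lemma \ref{lem:zeros}, Theorem \ref{thm:main} applies and the sequence $nt$ is equidistributed modulo $2\pi$. Since $\kappa_n\to\kappa\ne0$, the set of $n$ with $\delta_n<1/\log n$ has density zero. Outside this set, $\cA_n$ is invertible and $g_n\le C\log n$.

By Lemma \ref{lem:kernel}(d), $\cC_n$ can be singular only because of a resonant point $\theta=t_i+\tau/n$, where $t_i=\pm t$. At such a point, Lemma \ref{lem:kernel}(c) gives
\[
n\det\Phi_n(\theta)=\Delta'(t_i)(\tau-\gamma_i)+O(1/n).
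\]
Singularity thus forces $\dist(nt_i+\gamma_i,2\pi\mathbb Z)=O(1/n)$, which again defines a set of density zero. The first statement now follows from Theorem \ref{thm:main}.

For the all-ones vector $b$, the transform $\hat b$ is supported at $\theta=0$, so $\norm{D^{-1}b}\le t^{-1/2}\norm b$. By \eqref{eq:upper}, the relative residual is at most $(\log n)^{2K}(C/m)^m$. This proves the second statement.
\end{proof}

\subsection{Shifts of polynomial symbols}

The condition $g_n\le n^{o(1)}$ is not special to \eqref{eq:test}. For polynomial symbols it follows, for most shifts, from the diagonal symmetrization of $F(\theta)$ on which \cite{AT} is based.

\begin{cor}\label{cor:shift}
Let $F$ be tridiagonal, with real-valued trigonometric polynomial entries and $f_{i,i+1},f_{i+1,i}>0$ everywhere. Let $\mathcal I$ be the set of real $\mu$ for which $F-\mu I$ satisfies the assumptions of Theorem \ref{thm:main}, and let $m_n(\varepsilon;\mu)$ be the count for this symbol. Then $m_n(\varepsilon;\mu)\log\log n/\log n\to\frac12$ in Lebesgue measure on $\mathcal I$.
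\end{cor}
\begin{proof}
Each $F(\theta)$ is similar to a real symmetric matrix, through a diagonal matrix of uniformly bounded condition number. So the eigenvalues $\lambda_j$ of $\cS_n$ are real, and the entries of $(\cS_n-zI)^{-1}$ are bounded by $CY_n(z)$, where
\[
Y_n(z)=\frac1n\sum_{j=1}^{kn}|\lambda_j-z|^{-1}.
\]
Let $\chi_n(z)=\det(\cA_n-zI)/\det(\cS_n-zI)$, and let $g_n(\mu)$ be the value of $g_n$ for $F-\mu I$. The matrix $\cA_n-\cS_n$ has bounded entries and is supported on $2dk$ rows and columns. The matrix determinant lemma and the Woodbury formula give
\[
|\chi_n|\le C(1+Y_n)^{2dk},\qquad g_n(\mu)\le C(1+Y_n(\mu))^{2dk+1}\max\{1,|\chi_n(\mu)|^{-1}\}.
\]
The determinant lemma also gives $|\chi_n(\ii y)|\ge\frac12$ for a large fixed $y$.

Let $\omega$ be the Poisson measure of the point $\ii y$ on $\mathbb R$. With $p=1-1/\log n$, we have $\int Y_n^p\,d\omega\le Cn^{1-p}/(1-p)\le C\log n$. By Jensen's inequality, $\int\log(1+Y_n)\,d\omega\le C\log\log n$. The rational function $\chi_n$ has only real poles, so
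\[
\int\log|\chi_n|\,d\omega\ge\log|\chi_n(\ii y)|\ge-\log2 .
\]
Together with the upper bound on $|\chi_n|$, this gives $\int\log^+(1/|\chi_n|)\,d\omega\le C\log\log n$. Hence $\int\log(1+g_n)\,d\omega\le C\log\log n$.

Thus $\log(1+g_n)/\log n\to0$ in measure on the bounded set $\mathcal I$. Every subsequence has a further subsequence along which $g_n(\mu)\le n^{o(1)}$ for almost every $\mu$. Only countably many $\mu$ are eigenvalues of some $\cA_n$ or $\cC_n$. Theorem \ref{thm:main} therefore gives the limit $\frac12$ almost everywhere along that subsequence, which proves convergence in measure.
\end{proof}

The eigenvalues $\lambda_i(\theta)$ of such a symbol are simple and analytic in $\theta$. So $\mathcal I$ contains all but finitely many points of their ranges, unless $\tr(\adj(F-\lambda_iI)\Lambda)$ vanishes identically for some $i$.

\subsection{Two more examples}

Every even $\nu\ge2$ occurs within the class of \cite{AT}. With $a=2-2\cos\theta$, take
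\[
F=\begin{bmatrix}a^{\nu/2}+a+1&a+1\\1&1\end{bmatrix},\qquad\det F=a^{\nu/2}.
\]
Here $\det\Phi_n$ is the Fej\'er mean of $a^{\nu/2}$. It is strictly positive, and for large $n$ its value at $0$ is exactly $-\tr(\adj F(0)\Lambda(0))/n$. So $\cC_n$ is invertible and \eqref{eq:nondeg} holds at $t=0$. The Schur complement of the last block of $\cA_n$ is $T_n(a^{\nu/2})$. By Jensen's inequality, its least eigenvalue is at least $\lambda_{\min}(T_n(a))^{\nu/2}\ge cn^{-\nu}$. Theorem \ref{thm:multiple} now shows that $m_n(\varepsilon)$ has order $n^{1-1/\nu}$, with no exceptional sizes.

Condition \eqref{eq:nondeg} cannot be dropped from Theorem \ref{thm:main}. For $k=1$ and $F=2\cos\theta$ we have $\Lambda=F$, so the condition fails and $\cC_n=(1-1/n)\cS_n$. For $n\equiv2\pmod4$, both $\cA_n$ and $\cC_n$ are invertible, and $M_n$ is a multiple of the identity plus a matrix of rank at most two. GMRES then ends within three steps.

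\section{Conclusions}\label{sec:end}

Under the stated smoothness, nondegeneracy and conditioning assumptions, we determined the worst-case cost of GMRES with the block T.~Chan preconditioner. It is asymptotic to $\frac12\log n/\log\log n$ at simple zeros of the determinant. For polynomial symbols, it has order $n^{1-1/\nu}$ when the largest order of a zero is $\nu\ge2$. We close with the limits of these results and some questions.
\begin{enumerate}
\item Theorem \ref{thm:test} is asymptotic and does not conflict with the computations in \cite{AT}, since $\log n/(2\log\log n)<2$ at $n=2000$. It rules out a bound that is independent of both $n$ and the right-hand side. We have not decided whether the count stays bounded for the all-ones vector.
\item For \eqref{eq:test}, the lower bound holds for every large $n$ at which the method is defined, but the upper bound omits a set of density zero. On that set our bound for $g_n$ depends on how small $\delta_n$ can be, which is a question of Diophantine approximation.
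\item Symbols with jumps, and multiple zeros of non-polynomial symbols, are not covered. Both appear in the spectral experiments of \cite{AT}.
\item The obstruction comes from the term $\Lambda/n$ in the Fej\'er mean. For polynomial symbols of degree $d$, Strang's circulant gives termination within $2dk+1$ steps whenever it and $\cA_n$ are invertible. It would be interesting to know whether some block circulant preconditioner gives a bounded worst-case count for the dense problem \eqref{eq:test}.
\end{enumerate}

\end{document}
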